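\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Hr}{\mathcal H^r}
\newcommand{\Solve}{\operatorname{SOLVE}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\large\bf On the total work of adaptive regularization schemes\\
for ill-posed problems with unknown smoothness}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider linear equations of the first kind with an operator of known
smoothing order $r$, a known noise level $\delta$, and a H\"older source
condition with known radius and unknown exponent $\mu$. We construct an adaptive
method that is order optimal for every $\mu>0$, and we bound its total work,
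that is, all Galerkin inner products and all operations in exact real
arithmetic. For $r<2$ the work is
$O(\delta^{-2/(r(\mu+1))}+\delta^{-1/r}\ln^{1+1/(2r)}(1/\delta))$. No
deterministic method that is order optimal on a range $0<\mu\le\mu_0$ has a
smaller order of work on that range. For $r\ge2$ the same holds above an
explicit threshold for $\mu$. Otherwise a gap remains. It is logarithmic for
$r=2$. For $r>2$ we show that a smaller exponent would give a faster solver for
general dense linear systems.
\end{abstract}

\section{Introduction}

Discretization schemes for ill-posed equations are usually compared by the
number of inner products that they need for the optimal order of accuracy.
R.~Plato and G.~Vainikko \cite{PV} analysed rectangular discretizations.
S.~V. Pereverzev \cite{P} introduced the hyperbolic cross to this subject, and
complexity bounds for various classes of equations followed, see \cite{Sol} and
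the survey \cite{PS}. For solutions of unknown smoothness, adaptive hyperbolic
crosses were combined with Tikhonov regularization in \cite{MPRS} and with the
$1$-method in \cite{SV}. W.~Erb and E.~V. Semenova \cite{ES} extended this
strategy to semiiterative methods of any qualification $\mu_0\ge2$. For
operators in the class $\Hr$ defined below, their algorithm with the discrepancy
principle is order optimal for $0<\mu\le\mu_0-1$. In terms of
$m=\delta^{-1/(r(\mu+1))}$, it uses $O(m^{\mu+2}\ln^{1+1/r}m)$ matrix entries
and $O(m^r)$ iterations.

Each iteration passes through the whole matrix, so the resulting bound for the
work is $O(m^{\mu+2+r}\ln^{1+1/r}m)$. A smaller discretization alone does not
remove the excess of work over information. Even if $\mu\le1$ is known and an
$m\times m$ matrix is used, semiiterative methods lead to the bound
$O(m^{2+r})$, conjugate gradients to $O(m^{2+r/(r+1)})$
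(cf.\ \cite[Chapter 7]{EHN}), and elimination to $O(m^\omega)$, where $\omega$
is an exponent of matrix multiplication. Multilevel solvers for regularized
equations go back to \cite{King}. The preconditioners of \cite{Rie,HV,DD} need
a coarsest grid that is fine enough for the regularization parameter.

In this article we give a method that does not know $\mu$, is order optimal for
all $\mu>0$, and has total work
\begin{equation}\label{intro}
O\bigl(W(m)+\delta^{-1/r}\ln^{1+\frac1{2r}}(1/\delta)\bigr),\qquad
W(m):=\begin{cases} m^2,& r<2,\\ m^2\ln^2(2m),& r=2,\\
m^{\omega r/(r+\omega-2)},& r>2.\end{cases}
\end{equation}
Here $\delta^{-1/r}=m^{\mu+1}$. The function $W$ is smaller by a power of $m$
than each of the three bounds above. For $r\le2$ the total work is even smaller,
by a power of $m$, than the bound of \cite{MPRS,SV,ES} for the number of entries
alone. Among deterministic methods that are order optimal on a range
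$(0,\mu_0]$, the order \eqref{intro} is the best possible if $r<2$, if $r=2$ and
$\mu>1$, and if $r>2$ and $\mu+1\ge\omega r/(r+\omega-2)$. In these cases
solving the problem is, up to a constant, no more expensive than reading the
entries that any such method has to read. In the remaining cases we do not
determine the exact order.

The method keeps the discrepancy principle and the hyperbolic cross. The
semiiterative recursion is replaced by an iteration that applies the large
blocks of the matrix, which have small norm, only rarely. This iteration adapts
known ideas: the extragradient step \cite{Kor}, its sliding versions for sums of
operators \cite{LO,KB}, and periodic updates with window averages \cite{ZJ}. The
bound in \cite{KB} is exponential in the number of summands, which here would
cost a power of $1/\delta$, so we prove the version that we need. The outer
scheme uses nonstationary iterated Tikhonov regularization \cite{HG}, a final
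correction in the spirit of \cite{Sloan}, and a matrix--vector product adapted
to the vector as in \cite{CDD}. The main task is to combine these tools, for
unknown $\mu$, without losing logarithmic factors.

Sections \ref{s2} and \ref{s3} contain the estimates for the iterations and the
discretization. The algorithm and the main results, Theorems \ref{T1} and
\ref{T2}, are in Section \ref{s4}. Lower bounds are proved in Section \ref{s5},
and Section \ref{s6} compares the exponents in some examples.

\subsection{Preliminaries}

Let $X$ be a real Hilbert space with orthonormal basis $\{e_j\}_{j\ge1}$, and
let $P_n$ be the orthoprojector onto the span of $e_1,\dots,e_n$. We put
$Q_0=P_1$, $Q_j=P_{2^j}-P_{2^{j-1}}$ and $A_n=P_nAP_n$. For $r>0$, the class
$\Hr$ consists of the linear operators $A$ on $X$ with
\[
\|A\|\le1,\qquad \|(I-P_n)A\|\le n^{-r},\qquad \|A(I-P_n)\|\le n^{-r}
\quad(n\in\mathbb N).
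\]
It is closed under taking adjoints. We seek the minimal norm solution
$x^\dag$ of $Ax=f$ from data with $\|f-f_\delta\|\le\delta$, assuming that
\[
x^\dag\in M_{\mu,\rho}(A)=\{|A|^\mu v:\|v\|\le\rho\},\qquad |A|=(A^*A)^{1/2}.
\]
As in \cite{ES}, the numbers $r,\rho,\delta$ are known and $\mu$ is not.
Dividing $f_\delta$ and $\delta$ by $\rho$, we assume $\rho=1$ and write
$M_\mu(A)$. These sets decrease as $\mu$ grows. We assume $0<\delta\le1/4$,
since otherwise the approximation $0$ is good enough. Put
\[
t_\mu=\delta^{\frac1{\mu+1}},\qquad m_\mu=t_\mu^{-1/r},\qquad
V(\delta)=\delta^{-1/r}\ln^{1+\frac1{2r}}(1/\delta).
\]
A method is \emph{order optimal for $\mu$} if its error is at most a constant
times $\delta^{\mu/(\mu+1)}=t_\mu^\mu=\delta/t_\mu$, uniformly in $\delta$,
$A\in\Hr$, $x^\dag\in M_\mu(A)$ and $f_\delta$.

We count one unit of \emph{work} for each inner product $(Ae_j,e_i)$ or
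$(f_\delta,e_i)$, and for each arithmetic operation or comparison of real
numbers. Real powers, which we need only for norms and parameters, also count
one unit. The output is a finite list of coefficients. We fix
$\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied with work
$O(n^\omega)$. Then they can be inverted with work $O(n^\omega)$ \cite{BH}. The
choice $\omega=3$ is always allowed, and $\omega$ matters only for $r>2$. Unless
stated otherwise, $c,C>0$ and the constants in $O(\cdot)$ depend only on
$r,\mu,\omega$.

If $B$ is a bounded operator and $F_t$ is the spectral projector of $|B|$ for
$[0,t]$, then
\begin{equation}\label{split}
\|z\|\le\|Bz\|/t+\|F_tz\|,\qquad \|F_tB^*\|\le t,\qquad
\|F_t|B|^\nu\|\le t^\nu .
\end{equation}

\section{Properties of the iterative methods}\label{s2}

\subsection{A multirate iteration}

Let $Z_j=P_{2^j}X\times P_{2^j}X$, and let $\Pi_j$ be the orthoprojector of
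$X\times X$ onto $Z_j$. The operator $S_n(u,y)=(-A_n^*y,A_nu)$ is skew-adjoint,
so $\|(h+S_n)z\|\ge h\|z\|$ for $h>0$. The equation $(h+S_n)(u,y)=(0,d)$ is the
Tikhonov equation for $A_nu=d$ with parameter $h^2$. The differences
$D_j=S_{2^j}-S_{2^{j-1}}$ are skew-adjoint and satisfy $D_j=\Pi_jD_j\Pi_j$.
Since $A_{2^j}-A_{2^{j-1}}=Q_jAP_{2^j}+P_{2^{j-1}}AQ_j$, we have
\[
\|D_j\|\le\lambda_j:=2\cdot2^{-r(j-1)} .
\]

Let $n=2^J$ and $b\in Z_J$. Fix $0\le J_0<J$ and powers of two
$k_{J_0+1}\ge\dots\ge k_J\ge1$. Sums over $j$ without limits run over
$J_0<j\le J$. For each level $j$ we divide the steps $s=1,\dots,T:=k_{J_0+1}$
into $k_j$ consecutive windows of equal length. We keep vectors $a_j\in Z_j$,
which are initially zero. In step $s$ we define $z_s\in Z_J$ by
\begin{equation}\label{mr1}
\Bigl(h+S_{2^{J_0}}+\sum_j\lambda_j\Pi_j\Bigr)z_s=b+\sum_j(\lambda_j-D_j)a_j .
\end{equation}
At the end of each window of level $j$ we take the mean $\bar z_j$ of
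$\Pi_jz_s$ over this window and update
\begin{equation}\label{mr2}
a_j\leftarrow\bar z_j-\lambda_j^{-1}D_j(\bar z_j-a_j).
\end{equation}
The result is the mean $\bar z$ of $z_1,\dots,z_T$.

\begin{lemma}\label{L1}
The vector $\bar z$ can be computed with work
$O(2^{\omega J_0}+\sum_jk_j4^j)$, and
\[
\|b-(h+S_n)\bar z\|\le\frac{2\|b\|}h\sum_j\frac{\lambda_j}{k_j}.
\]
\end{lemma}

\begin{proof}
Let $z^*=(h+S_n)^{-1}b$, $\eps_s=z_s-z^*$ and $\hat a_j=a_j-\Pi_jz^*$. Then
\eqref{mr1} reads
\begin{equation}\label{mr3}
(h+S_{2^{J_0}})\eps_s+\sum_jG_{j,s}=0,\qquad
G_{j,s}=\lambda_j(\Pi_j\eps_s-\hat a_j)+D_j\hat a_j\in Z_j .
\end{equation}
Consider one window of level $j$. Let $\hat a$ and $\hat a^+$ be the values of
$\hat a_j$ before and after the update, and let $\bar\eps$ and $\bar G$ be the
means of $\Pi_j\eps_s$ and $G_{j,s}$. By \eqref{mr2},
\begin{equation}\label{mr4}
\bar G=\lambda_j(\hat a^+-\hat a)+D_j\bar\eps,\qquad
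\|\bar\eps-\hat a^+\|\le\|\bar\eps-\hat a\|.
\end{equation}
Since $G_{j,s}-\bar G=\lambda_j(\Pi_j\eps_s-\bar\eps)$, the mean of
$(G_{j,s},\eps_s)$ over the window is at least $(\bar G,\bar\eps)$. As $D_j$ is
skew-adjoint,
\[
(\bar G,\bar\eps)=\tfrac{\lambda_j}2\bigl(\|\hat a^+\|^2-\|\hat a\|^2
+\|\bar\eps-\hat a\|^2-\|\bar\eps-\hat a^+\|^2\bigr)
\ge\tfrac{\lambda_j}2\bigl(\|\hat a^+\|^2-\|\hat a\|^2\bigr).
\]
Put $\alpha_j=\lambda_j/k_j$ and $\alpha=\sum_j\alpha_j$. Multiply \eqref{mr3}
by $\eps_s$ and average over all steps. The sums over the windows telescope, and
the final values $\hat a_j^{\rm end}$ satisfy
\[
\sum_j\alpha_j\|\hat a_j^{\rm end}\|^2\le\sum_j\alpha_j\|\Pi_jz^*\|^2
\le\alpha\|z^*\|^2 .
\]
Averaging \eqref{mr3} itself and using \eqref{mr4}, we get
\[
(h+S_n)(\bar z-z^*)=-\sum_j\alpha_j(\hat a_j^{\rm end}+\Pi_jz^*).
\]
By the Cauchy--Schwarz inequality the right side has norm at most
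$2\alpha\|z^*\|\le2\alpha\|b\|/h$.

To bound the work, we never form the full vectors $z_s$. Put $b_{J+1}=b$ and
$b_j=\Pi_jb_{j+1}+(\lambda_j-D_j)a_j$. The windows are nested, so $b_j$ is
constant in each window of level $j$. The operator in \eqref{mr1} is block
diagonal, and
\[
(\Pi_j-\Pi_{j-1})z_s=\frac{(\Pi_j-\Pi_{j-1})b_j}{h+\sum_{i=j}^J\lambda_i},
\qquad
\Pi_{J_0}z_s=\Bigl(h+\sum_j\lambda_j+S_{2^{J_0}}\Bigr)^{-1}\Pi_{J_0}b_{J_0+1}.
\]
The inverse on $Z_{J_0}$ is computed once and applied $T$ times. For $j>J_0+1$,
the mean $\bar z_j$ is the sum of the constant component
$(\Pi_j-\Pi_{j-1})z_s$ and an average of the means of level $j-1$. We charge
this averaging to the windows of level $j-1$. Thus each window of level $j$
costs $O(4^j)$. Finally, $\bar z$ is the average of the means of level $J$.
\end{proof}

\begin{lemma}\label{L2}
Let $n=2^J$, $b\in Z_J$, $h>0$ and $0<\eta\le1$. A vector $z\in Z_J$ with
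$\|b-(h+S_n)z\|\le(\eta/h)\|b\|$ can be computed with work
$O(n^2+W(\eta^{-1/r}))$.
\end{lemma}

\begin{proof}
Put $M=\eta^{-1/r}$. Let $J_1$ be minimal with
$\sum_{j=J_1+1}^\infty\lambda_j\le\eta/4$, so that $M<2^{J_1}\le CM$. Take
$J_0=0$ for $r\le2$, and $J_0=\lfloor\frac r{r+\omega-2}\log_2M\rfloor$ for
$r>2$. Then $J_0<J_1$ and $2^{\omega J_0}\le W(M)$ up to a constant. If
$J_0\ge J$, we solve the system directly. Otherwise put
\[
\Sigma=\sum_{j=J_0+1}^{J_1}2^j\sqrt{\lambda_j}.
\]
For $j\le J_1$ let $k_j\ge1$ be the smallest power of two that is at least
$4\Sigma2^{-j}\sqrt{\lambda_j}/\eta$, and let $k_j=1$ for $j>J_1$. These
numbers are nonincreasing, and
\[
\sum_j\lambda_j/k_j\le\eta/2,\qquad \sum_jk_j4^j\le2n^2+8M^r\Sigma^2 .
\]
In the cases $r<2$, $r=2$ and $r>2$, the number $\Sigma^2$ is $O(M^{2-r})$,
$O(\ln^2(2M))$ and $O(2^{(2-r)J_0})$, respectively. Hence
$M^r\Sigma^2=O(W(M))$, and Lemma \ref{L1} applies.
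\end{proof}

For $0<h\le1$ we define $\Solve(n,h,b)$ as follows. If $\|b\|\le\delta$, it
returns $0$. Otherwise it performs four steps of iterative refinement, starting
from $0$. Each step applies Lemma \ref{L2} to the current residual with
$\eta=h(\delta/\|b\|)^{1/4}$. The number of steps is fixed and their accuracy
varies. This avoids a logarithmic factor later.

\begin{corollary}\label{C1}
The vector $z=\Solve(n,h,b)$ satisfies $\|b-(h+S_n)z\|\le\delta$. If
$0<t\le1\le H$ and
\begin{equation}\label{cond}
h\ge t/H,\qquad \|b\|\le H\delta\,(h/t)^3,
\end{equation}
then its work is at most
$C_H\bigl(n^2+(t/h)^{1/(2r)}W(t^{-1/r})\bigr)$, where $C_H$ also depends on $H$.
\end{corollary}

\begin{proof}
Each step multiplies the norm of the residual by at most
$(\delta/\|b\|)^{1/4}$. Under \eqref{cond} we have
$\eta^{-1/r}\le s\,t^{-1/r}$ with $s=(Ht/h)^{1/(4r)}\le H^{1/(2r)}$. Since
$W(M)/M^2$ is nondecreasing and $W(2M)\le CW(M)$, it follows that
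$W(\eta^{-1/r})\le C_Hs^2W(t^{-1/r})$.
\end{proof}

\subsection{Inexact iterated Tikhonov regularization}

Let $\|B\|\le1$, $h_\ell=2^{-\ell}$ and
$R_\ell=\prod_{j=0}^\ell h_j^2(h_j^2+B^*B)^{-1}$. For $\nu>0$ we have
\begin{equation}\label{qual}
\||B|^\nu R_\ell\|\le c_\nu h_\ell^\nu,\qquad
c_\nu=2^{\nu(\lceil\nu/2\rceil-1)} .
\end{equation}
Indeed, keep only the last $k=\lceil\nu/2\rceil$ factors and use
$s^\nu(a^2/(a^2+s^2))^k\le a^\nu$ with $a=2^{k-1}h_\ell$. If there are fewer
than $k$ factors, then $a\ge1$ and the bound is trivial. Note that
$c_1=c_2=1$.

\begin{lemma}\label{L3}
Let $x_{-1}=0$, and suppose that for $0\le j\le\ell$
\[
h_j(x_j-x_{j-1})-B^*y_j=s_j',\qquad B(x_j-x^\dag)+h_jy_j=s_j'',\qquad
\|(s_j',s_j'')\|\le\sigma .
\]
Then $x_\ell-x^\dag=-R_\ell x^\dag+\psi_\ell$ with
$\|\psi_\ell\|\le2\sigma/h_\ell$ and $\|B\psi_\ell\|\le2\sigma$. If moreover
$x^\dag=B^*w+\zeta$ with $\|w\|\le1$, then
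\[
\Bigl\|\sum_{j=0}^\ell y_j/h_j\Bigr\|\le1+2\|\zeta\|/h_\ell+4\sigma/h_\ell^2 .
\]
\end{lemma}

\begin{proof}
Eliminating $y_j$ gives
\[
x_j-x^\dag=h_j^2(h_j^2+B^*B)^{-1}(x_{j-1}-x^\dag)+\phi_j,\qquad
(h_j^2+B^*B)\phi_j=h_js_j'+B^*s_j''.
\]
Multiplying the last equation by $\phi_j$ shows that
$h_j^2\|\phi_j\|^2+\|B\phi_j\|^2\le\sigma^2$. The vector $\psi_\ell$ is the sum
of the $\phi_j$, each multiplied by the factors of $R_\ell$ with indices
$j+1,\dots,\ell$. These factors are contractions, and
$\|Bh_\ell^2(h_\ell^2+B^*B)^{-1}\|\le h_\ell$. Therefore
$\|\psi_\ell\|\le\sum_{j\le\ell}\sigma/h_j$ and
$\|B\psi_\ell\|\le\sigma+\sum_{j<\ell}\sigma h_\ell/h_j$, which gives the first
two bounds. Next,
\[
y_j/h_j=h_j^{-2}(s_j''-B\psi_j)+h_j^{-2}BR_j\zeta+h_j^{-2}BR_jB^*w .
\]
The sums of the first two terms over $j\le\ell$ have norms at most
$4\sigma/h_\ell^2$ and $2\|\zeta\|/h_\ell$. Finally,
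$\sum_{j\le\ell}h_j^{-2}BR_jB^*$ telescopes to
$I-\prod_{j\le\ell}h_j^2(h_j^2+BB^*)^{-1}$, which has norm at most $1$.
\end{proof}

\section{Discretization schemes}\label{s3}

Let $L=2^p$ be the smallest power of two with
$(1-4^{-r})^{-1/2}L^{-r}\le\sqrt\delta/4$. Let $N=2^q$, where $q$ is the
smallest integer greater than $p$ with $\sqrt q\,2^{-r(q-1)}\le\delta$. Then
\begin{equation}\label{sizes}
L^{-r}\le\sqrt\delta/4,\quad N^{-r}\le\delta,\quad L^2\le C\delta^{-1/r},\quad
N\ln(1/\delta)+qN\le CV(\delta).
\end{equation}
For smooth solutions we iterate on the square $[1,L]^2$. Outside this square we
use the two arms of a hyperbolic cross, each of them only once. They are given
by $\Lambda(A)$ and $\Lambda(A^*)$, where
\[
\Lambda(A)=\sum_{i=p+1}^qQ_iAP_{2^{q-i}} .
\]
This matrix has at most $qN$ entries, so applying it costs $O(V(\delta))$.

\begin{lemma}\label{L4}
Let $A\in\Hr$. Then $\|\Lambda(A)\|\le\sqrt\delta/4$. If
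$\|(I-P_n)u\|\le\alpha n^{-r}+\beta$ for all $n\in\mathbb N$, then
\[
\|(I-P_L)Au-\Lambda(A)u\|\le(\alpha+\|u\|)\delta+\beta\sqrt\delta/4 .
\]
\end{lemma}

\begin{proof}
The ranges of the $Q_i$ are orthogonal, $\|Q_iA\|\le2^{-r(i-1)}$, and
$(\sum_{i>p}4^{-r(i-1)})^{1/2}\le\sqrt\delta/4$. This gives the first claim. The
difference in the second claim equals
$(I-P_N)Au+\sum_{i=p+1}^qQ_iA(I-P_{2^{q-i}})u$. The $i$-th summand has norm at
most $\alpha2^{-r(q-1)}+\beta2^{-r(i-1)}$, and we add these bounds in $\ell^2$.
\end{proof}

The next estimate is of a standard type, cf.\ \cite{PV}.

\begin{lemma}\label{L5}
Let $A\in\Hr$, $B=P_LA$ and $\mu\ge1$. Then
$\||A|^\mu-|B|^\mu\|\le Ct_\mu^\mu$.
\end{lemma}

\begin{proof}
The operators $T=A^*A$ and $T'=B^*B$ satisfy $0\le T'\le T\le I$ and
$\|T-T'\|\le\delta$. Put $a=\mu/2$. For $a\le1$, operator monotonicity gives
$T'^a\le T^a\le(T'+\delta)^a\le T'^a+\delta^a$. For $a>1$, expand $T^a$ and
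$T'^a$ in powers of $I-T$ and $I-T'$. The coefficients are $O(k^{-1-a})$, and
$\|(I-T)^k-(I-T')^k\|\le k\delta$. Hence $\|T^a-T'^a\|\le C\delta$. It remains
to note that $\min(1,\mu/2)\ge\mu/(\mu+1)$.
\end{proof}

For solutions of low smoothness we use growing squares.

\begin{lemma}\label{L6}
Let $A\in\Hr$, $x^\dag\in M_\mu(A)$, $0<\mu\le1$, $n\in\mathbb N$ and
$g=n^{-r}$. Then $\|(I-P_n)x^\dag\|\le2g^\mu$. If $x,y\in P_nX$ and
$\|(g+S_n)(x,y)-(0,P_nf_\delta)\|\le\delta$, then
\[
\|x-x^\dag\|\le7g^\mu+2\delta/g,\qquad \|y\|\le6g^\mu+2\delta/g,\qquad
\|Ax-f\|\le13g^{\mu+1}+6\delta .
\]
\end{lemma}

\begin{proof}
Split the spectrum of $|A|$ at $g$ and use the polar decomposition of $A$. This
gives $x^\dag=A^*w+\zeta$ with $\|w\|\le g^{\mu-1}$ and $\|\zeta\|\le g^\mu$,
and the first claim follows. For $z^\circ=(P_nx^\dag,gP_nw)$, the components of
$(g+S_n)z^\circ-(0,P_nf_\delta)$ are
\[
gP_n\bigl(\zeta+A^*(I-P_n)w\bigr)\quad\text{and}\quad
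P_n\bigl(g^2w-A(I-P_n)x^\dag+f-f_\delta\bigr).
\]
Their norms are at most $2g^{\mu+1}$ and $3g^{\mu+1}+\delta$. Thus
$\|(x,y)-z^\circ\|\le5g^\mu+2\delta/g$, which proves the bounds for $x$ and $y$.
The last bound follows from $\|P_n(Ax-f)+gy\|\le2\delta$ and
$\|(I-P_n)(Ax-f)\|\le g\|x-x^\dag\|$.
\end{proof}

\section{Regularization with multirate iterations and adaptive
discretization}\label{s4}

The algorithm has two stages. The first succeeds whenever
$x^\dag\in M_1(A)$. It checks its own result, and the second stage is used if a
check fails. The numerical constants are not optimized.

\bigskip\noindent\hrulefill

\noindent{\bf Algorithm 1.} Given are $r$, $\delta$ and access to the inner
products of $A\in\Hr$ and $f_\delta$.

\smallskip\noindent{\bf Stage 1.} Put $u_{-1}=w_{-1}=0$ and
$d_{-1}=P_Lf_\delta$.
\begin{itemize}
\item[(a)] For $\ell=0,1,\dots$ and $h_\ell=2^{-\ell}$ compute
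\begin{gather*}
(v_\ell,y_\ell)=\Solve(L,h_\ell,(0,d_{\ell-1})),\\
u_\ell=u_{\ell-1}+v_\ell,\qquad w_\ell=w_{\ell-1}+y_\ell/h_\ell,\qquad
d_\ell=P_Lf_\delta-A_Lu_\ell .
\end{gather*}
If $\|d_\ell\|>10h_\ell^2$ or $\|w_\ell\|>16$, go to Stage 2. Otherwise, if
$\|d_\ell\|\le40\delta$, put $K=\ell$ and go to (b).
\item[(b)] If $\|(P_N-P_L)f_\delta-\Lambda(A)u_K\|\le50\delta$, return
$\hat x=u_K+\Lambda(A^*)w_K$. Otherwise go to Stage 2.
\end{itemize}

\noindent{\bf Stage 2.} Put $\tilde x_{-1}=\tilde y_{-1}=0$. For
$\ell=0,1,\dots$ and $g_\ell=2^{-r\ell}$ do the following.
\begin{itemize}
\item[(c)] With $z=(\tilde x_{\ell-1},2^{-r}\tilde y_{\ell-1})$ compute
\[
\tilde b_\ell=(0,P_{2^\ell}f_\delta)-(g_\ell+S_{2^\ell})z,\qquad
(\tilde x_\ell,\tilde y_\ell)=z+\Solve(2^\ell,g_\ell,\tilde b_\ell).
\]
\item[(d)] For $0\le j\le\ell$ let $n_j$ be the smallest positive integer with
$n_j^{-r}\|Q_j\tilde x_\ell\|\le\frac{\delta}{2(\ell-j+1)^2}$. Compute
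\[
\tilde d_\ell=P_Nf_\delta-\sum_{j=0}^\ell P_{n_j}AQ_j\tilde x_\ell .
\]
If $\|\tilde d_\ell\|\le40\delta$, return $\hat x=\tilde x_\ell$.
\end{itemize}
\noindent\hrulefill\bigskip

Throughout this section $A\in\Hr$ and $x^\dag\in M_\mu(A)$. By Corollary
\ref{C1}, the defects in (a) satisfy
\begin{equation}\label{def}
s_\ell'=h_\ell v_\ell-A_L^*y_\ell,\qquad s_\ell=h_\ell y_\ell-d_\ell,\qquad
\|(s_\ell',s_\ell)\|\le\delta .
\end{equation}

\begin{lemma}\label{L7}
All steps executed in {\rm(a)} have $h_\ell\ge\sqrt\delta$. If {\rm(b)} is
reached, then
\begin{equation}\label{cert}
\|u_K-A^*w_K\|\le6\sqrt\delta,\qquad
\|(I-P_L)Au_K-\Lambda(A)u_K\|\le34\delta .
\end{equation}
If the test in {\rm(b)} is passed, then $\|Au_K-f\|\le127\delta$.
\end{lemma}

\begin{proof}
The loop continues after step $\ell$ only if
$40\delta<\|d_\ell\|\le10h_\ell^2$, and then $h_{\ell+1}^2>\delta$. By
\eqref{def}, the vector $u_K-P_LA^*w_K=\sum_{j\le K}s_j'/h_j$ has norm at most
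$2\sqrt\delta$. Since $\|w_K\|\le16$, this gives the first inequality in
\eqref{cert}. It also gives $\|u_K\|\le17$ and
$\|(I-P_n)u_K\|\le16n^{-r}+2\sqrt\delta$, so the second inequality follows from
Lemma \ref{L4}. Finally, $\|P_L(f-Au_K)\|\le41\delta$ and
$\|(I-P_N)f\|\le\delta$. If the test is passed, then
$\|(I-P_L)f-\Lambda(A)u_K\|\le52\delta$. Adding $41\delta$, $52\delta$ and
$34\delta$ proves the last claim.
\end{proof}

\begin{lemma}\label{L8}
Let $\mu\ge1$ and $t=t_\mu$. Then Algorithm 1 ends in Stage 1 with $h_K\ge ct$
and $\|\hat x-x^\dag\|\le Ct^\mu$. For $0\le\ell\le K$ we have
\begin{equation}\label{dl}
\|d_\ell\|\le8\delta+C\delta\bigl((h_\ell/t)^{\mu+1}+h_\ell/t\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Put $B=P_LA$. We analyse the vectors $x_\ell=u_\ell+(I-P_L)A^*w_\ell$, which
are never computed. We have
\[
B(x_\ell-x^\dag)+d_\ell=\chi_\ell:=P_L(f_\delta-f)+P_LA(I-P_L)A^*w_\ell,\qquad
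\|\chi_\ell\|\le\delta+\delta\|w_\ell\|/16 .
\]
By \eqref{def}, the equations of Lemma \ref{L3} hold with the same $s_\ell'$ and
with $s_\ell''=s_\ell+\chi_\ell$. Let $\Omega$ be the maximum of $\|w_\ell\|$
over the executed steps. Then we can take $\sigma=(2+\Omega/16)\delta$.

\emph{The loop is not abandoned.} Since $x^\dag\in M_1(A)$, we can write
$x^\dag=A^*w=B^*w+\zeta$ with $\|w\|\le1$ and $\|\zeta\|\le\sqrt\delta/4$. Lemma
\ref{L3} and $h_\ell\ge\sqrt\delta$ give $\Omega\le\frac32+4(2+\Omega/16)$.
Hence $\Omega<13$, and we can take $\sigma=3\delta$. It follows that
\begin{equation}\label{dR}
\|d_\ell-BR_\ell x^\dag\|\le\|\chi_\ell\|+\|B\psi_\ell\|\le8\delta .
\end{equation}
By \eqref{qual}, $\|BR_\ell x^\dag\|\le h_\ell^2+h_\ell\|\zeta\|\le\frac54h_\ell^2$.
Thus $\|d_\ell\|\le10h_\ell^2$, and (b) is reached. In the same way,
\begin{equation}\label{el}
\|x_\ell-x^\dag\|\le h_\ell+\|\zeta\|+6\delta/h_\ell\le8h_\ell .
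\end{equation}

\emph{The test is passed.} By \eqref{dR}, $\|BR_Kx^\dag\|\le48\delta$. So
\eqref{split} and Lemma \ref{L3} give, for every $\tau>0$,
\begin{equation}\label{eK}
\|x_K-x^\dag\|\le48\delta/\tau+\|F_\tau x^\dag\|+6\delta/h_K .
\end{equation}
For $\tau=\sqrt\delta$ we have $\|F_\tau x^\dag\|\le\frac54\sqrt\delta$. Also
$\|x_K-u_K\|\le4\sqrt\delta$. Therefore $\|u_K-x^\dag\|\le60\sqrt\delta$ and
$\|(I-P_L)(f-Au_K)\|\le15\delta$. By \eqref{cert}, the norm in (b) is at most
$\delta+15\delta+34\delta=50\delta$.

\emph{The error.} By Lemma \ref{L5}, $x^\dag=|B|^\mu v+\zeta'$ with
$\|v\|\le1$ and $\|\zeta'\|\le Ct^\mu$. Now \eqref{qual} and \eqref{dR} imply
\eqref{dl}. In particular $\|d_\ell\|\le40\delta$ as soon as $h_\ell/t$ is below
a certain constant, and hence $h_K\ge ct$. Taking $\tau=t$ in \eqref{eK}, we
obtain $\|x_K-x^\dag\|\le Ct^\mu$.

It remains to compare $\hat x$ with $x_K$. We have
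$w_K=\sum_{j\le K}h_j^{-2}(s_j''-B(x_j-x^\dag))$ and
$\|(I-P_n)B\|\le n^{-r}$. Thus \eqref{el} gives
\[
\|(I-P_n)w_K\|\le16n^{-r}/h_K+4\delta/h_K^2 .
\]
Lemma \ref{L4}, applied to $A^*$, yields
\[
\|x_K-\hat x\|=\|(I-P_L)A^*w_K-\Lambda(A^*)w_K\|\le33\delta/h_K\le Ct^\mu .
\qedhere
\]
\end{proof}

\begin{lemma}\label{L9}
Let $\mu<1$ and $t=t_\mu$. If Stage 2 is entered, then it terminates, all its
steps have $g_\ell\ge2^{-r}t$, and $\|\hat x-x^\dag\|\le Ct^\mu$.
\end{lemma}

\begin{proof}
The pair $(\tilde x_\ell,\tilde y_\ell)$ satisfies the assumption of Lemma
\ref{L6} with $n=2^\ell$. By the choice of the $n_j$ and
$\|P_Nf_\delta-f\|\le2\delta$, we have
$\|\tilde d_\ell-(f-A\tilde x_\ell)\|\le3\delta$. If $g_\ell\le t$, Lemma
\ref{L6} gives $\|\tilde d_\ell\|\le22\delta$, and the algorithm stops. This
proves the first two claims.

Let $\hat x,y,g,n$ belong to the last step. Then $\|A\hat x-f\|\le43\delta$.
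Since $\|P_n(A\hat x-f)+gy\|\le2\delta$, we get $\|y\|\le45\delta/g$. Moreover
$\|g\hat x-P_nA^*y\|\le\delta$, and therefore
\[
\|\hat x-A^*y/g\|\le\delta/g+\|y\|\le46\delta/g .
\]
We apply \eqref{split} with $B=A$ and use $g\ge2^{-r}t$:
\[
\|\hat x-x^\dag\|\le43\delta/t+45t\delta/g^2+46\delta/g+t^\mu\le Ct^\mu .
\qedhere
\]
\end{proof}

\begin{theorem}\label{T1}
Let $r>0$. Algorithm 1 is order optimal for every $\mu>0$. That is, for
$A\in\Hr$, $x^\dag\in M_{\mu,\rho}(A)$ and $\delta\le\rho/4$, its output
satisfies, after rescaling by $\rho$,
\[
\|\hat x-x^\dag\|\le C\rho^{\frac1{\mu+1}}\delta^{\frac\mu{\mu+1}} .
\]
\end{theorem}

\begin{proof}
Let $\rho=1$ and $t=t_\mu$. By Lemmas \ref{L8} and \ref{L9}, it remains to
consider the case that $\mu<1$ and the algorithm ends in Stage 1. Then
$t\le\sqrt\delta\le t^\mu$. Lemma \ref{L7} and \eqref{split} with $B=A$ give
\[
\|u_K-x^\dag\|\le127\delta/t+16t+6\sqrt\delta+t^\mu\le150\,t^\mu .
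\]
Finally, $\|\hat x-u_K\|\le4\sqrt\delta$ by Lemma \ref{L4}.
\end{proof}

\begin{theorem}\label{T2}
Under the assumptions of Theorem \ref{T1}, the total work of Algorithm 1 is at
most
\[
C\Bigl[W\Bigl((\rho/\delta)^{\frac1{r(\mu+1)}}\Bigr)
+(\rho/\delta)^{\frac1r}\ln^{1+\frac1{2r}}(\rho/\delta)\Bigr],
\]
with $W$ as in \eqref{intro}.
\end{theorem}

\begin{proof}
Let $\rho=1$. Note that $\|f_\delta\|\le2\le2\delta/t_\nu^3$ for $\nu\le2$. So
\eqref{cond} holds in step $\ell=0$ of either stage for every $t=t_\nu$ with
$\nu\le2$.

\emph{Stage 1.} We check \eqref{cond} for $\ell\ge1$ with $t=t_\nu$, where
$\nu=\min\{\max\{\mu,1\},2\}$. If $\mu<1$, then $h_\ell\ge\sqrt\delta=t$ and
$\|d_{\ell-1}\|\le40h_\ell^2\le40\delta(h_\ell/t)^3$. If $\mu\ge1$, then
$x^\dag\in M_\nu(A)$, and Lemma \ref{L8} with $\nu$ in place of $\mu$ gives
$h_\ell\ge ct$ and $\|d_{\ell-1}\|\le C\delta(h_\ell/t)^3$. There are
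$O(\ln(1/\delta))$ steps. By Corollary \ref{C1}, part (a) costs at most
\[
C\sum_\ell\bigl(L^2+(t/h_\ell)^{1/(2r)}W(m_\nu)\bigr)
\le C\bigl(\delta^{-1/r}\ln(1/\delta)+W(m_\nu)\bigr).
\]
For $\mu\le2$ we have $W(m_\nu)\le W(m_\mu)$. For $\mu>2$ we have
$W(m_2)\le Cm_2^3=C\delta^{-1/r}$. Part (b) costs $O(V(\delta))$.

\emph{Stage 2.} By Lemma \ref{L8} this stage occurs only if $\mu<1$. Put
$t=t_\mu$ and $m=m_\mu$. By Lemma \ref{L9}, $g_\ell\ge2^{-r}t$, that is,
$2^\ell\le2m$. For $\ell\ge1$ write $x=\tilde x_{\ell-1}$ and
$y=\tilde y_{\ell-1}$. The components of $-\tilde b_\ell$ are
\[
2^{-r}\bigl[(g_{\ell-1}x-A_{2^{\ell-1}}^*y)-Q_\ell A^*y\bigr]
\quad\text{and}\quad P_{2^\ell}(Ax-f_\delta)+2^{-r}g_\ell y .
\]
The term in round brackets in the first component has norm at most $\delta$.
Hence Lemma \ref{L6} gives
\[
\|\tilde b_\ell\|\le2\delta+2g_{\ell-1}\|y\|+\|Ax-f\|
\le C(g_\ell^{\mu+1}+\delta)\le C\delta(g_\ell/t)^3 .
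\]
By Corollary \ref{C1}, all steps (c) together cost at most
\[
C\sum_\ell\bigl(4^\ell+(t/g_\ell)^{1/(2r)}W(m)\bigr)\le CW(m).
\]
For (d), note that $\delta/g_\ell\le Cg_\ell^\mu$. Lemma \ref{L6} then shows
that $\|Q_j\tilde x_\ell\|\le C2^{-r\mu j}$ for $j\le\ell$. Thus
$n_j\le1+C\delta^{-1/r}2^{-\mu j}(\ell-j+1)^{2/r}$. Since $\mu<1$, step (d)
costs at most
\[
C\Bigl(N+\sum_{j=0}^\ell2^jn_j\Bigr)
\le C\bigl(N+2^\ell+\delta^{-1/r}2^{(1-\mu)\ell}\bigr).
\]
We sum over $2^\ell\le2m$ and use \eqref{sizes} and $\delta^{-1/r}=m^{1+\mu}$.
The result is $O(V(\delta)+m^2)$.
\end{proof}

\begin{remark}
In contrast to the results of \cite{ES}, Theorems \ref{T1} and \ref{T2} put no
upper limit on $\mu$. For $r\le2$ the only matrices that are inverted have size
$2\times2$. All estimates refer to exact arithmetic. Rounding errors are not
analysed here.
\end{remark}

\section{Lower bounds}\label{s5}

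We again take $\rho=1$. The methods in this section are deterministic and may
choose the entries $(Ae_j,e_i)$ adaptively. To see that Theorem \ref{T2} is
sharp, it suffices to count these entries. We use the usual adversary argument
of information-based complexity \cite{TWW}. Suppose that $A'$ agrees with $A$ at
all entries that the method reads for the input $(A,f)$, and that
$Ax=A'x'=f$. Then the method returns the same element for both problems, and one
of the two errors is at least $\|x-x'\|/2$. The operators below act on $P_mX$
and vanish on its complement. If a non-closed range is required, as in
\cite{ES}, one may add the diagonal entries $j^{-r}/2$, $j>m$, to all of them.

\begin{theorem}\label{T3}
Let $r,\mu>0$. For a deterministic method, let $n_\mu(\delta)$ be the largest
number of entries that it reads over all inputs with $A\in\Hr$ and
$x^\dag\in M_\mu(A)$. The following bounds hold for small $\delta$, with
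constants that may depend on the method.
\begin{itemize}
\item[(i)] If the method is order optimal for $\mu$, then
$n_\mu(\delta)\ge cm_\mu^2$.
\item[(ii)] If it is order optimal for some $\nu\in(0,1)$, then
$n_\mu(\delta)\ge cV(\delta)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $m=\lfloor c_0m_\mu\rfloor$ and $g=m^{-r}$. Take $A=\frac g2P_m$ and
$x=\frac12(g/4)^\mu m^{-1/2}\sum_{j\le m}e_j\in M_\mu(A)$, with exact data.
Suppose that at most $m^2/2$ entries are read. Let $E$ have the entry $g/(4m)$
at the unread positions of $[1,m]^2$ and zeros elsewhere. Then $\|E\|\le g/4$
and $\|Ex\|\ge g\|x\|/8$. The operator $A'=A+E$ belongs to $\Hr$, and its
singular values on $P_mX$ lie in $[g/4,3g/4]$. So $x'=A'^{-1}Ax$ has norm at
most $(g/4)^\mu$ and belongs to $M_\mu(A')$. On the other hand,
\[
\|x-x'\|=\|A'^{-1}Ex\|\ge\|x\|/6\ge\tfrac1{12}(c_0^{-r}t_\mu/4)^\mu .
\]
For small $c_0$ this contradicts order optimality.

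(ii) We use integers $n,k$ with $a:=\lfloor n/2\rfloor<k<n$, to be chosen below.
Put $U=2^a$, $m=2^k$, $g=m^{-r}$ and $\varphi=\sum_{j\le U}j^{-r-1/2}e_j$, and
define
\[
A=\epsilon\bigl[(\,\cdot\,,\varphi)e_1+U^{-r}P_U+g(P_m-P_U)\bigr].
\]
Since $\|(I-P_i)\varphi\|\le(2r)^{-1/2}i^{-r}$, we can fix
$\epsilon=\epsilon(r)>0$ so that $2A\in\Hr$. Fix an integer
$s\ge\max(1,\mu/2)$ and let $x=(A^*A)^se_1$. Then
$x\in M_\mu(A)\cap M_\nu(A)$. Also $x=A^*w$ with $x,w\in P_UX$ and
$\|w\|\le1/2$. All entries of $A$ are nonnegative and $(Ae_1,e_1)\ge\epsilon$.
Hence
\[
(x,e_j)\ge\epsilon^{2s}j^{-r-1/2}\qquad(j\le U).
\]

For $a<i\le k$ consider the block with rows in $(2^{i-1},2^i]$ and columns in
$(2^{n-i-1},2^{n-i}]\subset[1,U]$. It has $2^{n-2}$ positions. Suppose that the
method reads at most $(k-a)2^{n-4}$ entries for the input $(A,Ax)$. Then in at
least half of the blocks at least half of the positions are unread. Let $E_0$
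have the entry $2^{-ri-n/2}$ at the unread positions of block $i$ and zeros
elsewhere. Block $i$ has norm at most $2^{-ri}/2$, and different blocks share no
rows or columns. As $i>n-i$, we get $2E_0\in\Hr$ and $\|E_0\|\le U^{-r}$. For a
block that is at least half unread, summing the coordinates of $Q_iE_0x$ gives
\[
\|Q_iE_0x\|\ge2^{-i/2}\,2^{n-3}\,2^{-ri-n/2}\,\epsilon^{2s}2^{-(n-i)(r+1/2)}
=\epsilon^{2s}2^{-rn-3}.
\]
Thus $\|E_0x\|\ge c_1\sqrt{k-a}\;2^{-rn}$, where $c_1$ depends only on $r$ and
$\mu$.

Let $E=\vartheta E_0$ with $0<\vartheta\le1$, and let $A'=A+E\in\Hr$. On
$P_UX\oplus(P_m-P_U)X$ the operator $A'$ is block lower triangular. Its second
diagonal block is $\epsilon gI$. The first has the inverse
$\epsilon^{-1}U^r\bigl(I-(1+U^{-r})^{-1}(\,\cdot\,,\varphi)e_1\bigr)$. Together
with $\|E\|\le U^{-r}$ this gives $\|A'^{-1}\|\le C_1/g$ on $P_mX$, where
$C_1=C_1(r)$.

Now we choose the parameters. Let $\Theta$ be a large constant, and put
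$C_2=2C_1^\nu/\epsilon$ and $\kappa=\frac12(\frac1{1+\nu}-\frac12)>0$. Let $k$
be maximal with $g^{1+\nu}\ge C_2\Theta\delta$, and let $n$ be maximal with
$c_1\sqrt{\kappa n}\,2^{-rn}\ge\Theta\delta$. As $\delta\to0$, we have
$k/n\to1/(1+\nu)$. For small $\delta$, therefore, $k<n$ and $k-a\ge\kappa n$,
and we can choose $\vartheta$ so that $\|Ex\|=\Theta\delta$. Put
\[
x'=x-(\epsilon g)^{-1}Ex .
\]
Since $AEx=\epsilon gEx$ and $E^2=0$, we have $A'x'=Ax$. Since $E^*w=0$, we have
$x=A'^*w\in\frac12M_\nu(A')$. Moreover, $x'-x=|A'|^\nu v$ with
$\|v\|\le(C_1/g)^\nu\Theta\delta/(\epsilon g)\le1/2$. Hence
$x'\in M_\nu(A')$. By the maximality of $k$,
\[
\|x-x'\|=\Theta\delta/(\epsilon g)\ge c_2(\Theta\delta)^{\nu/(1+\nu)},
\]
with $c_2>0$ independent of $\Theta$ and $\delta$. For large $\Theta$ this
contradicts order optimality for $\nu$. So the method reads more than
$\kappa n2^{n-4}\ge cV(\delta)$ entries.
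\end{proof}

Comparing Theorems \ref{T2} and \ref{T3}, we obtain the following result.

\begin{corollary}\label{C2}
Let $0<\mu\le\mu_0$, and assume one of the following conditions:
\[
r<2;\qquad\quad r=2,\ \mu>1;\qquad\quad
r>2,\ \mu+1\ge\frac{\omega r}{r+\omega-2}.
\]
Among deterministic methods that are order optimal for all $\nu\in(0,\mu_0]$,
the best order of the worst-case work for $A\in\Hr$ and $x^\dag\in M_\mu(A)$ is
\[
\delta^{-\frac2{r(\mu+1)}}\quad\text{if }\mu<1,\qquad\quad
\delta^{-\frac1r}\ln^{1+\frac1{2r}}(1/\delta)\quad\text{if }\mu\ge1 .
\]
Algorithm 1 attains it. For $r=2$ and $\mu\le1$, Algorithm 1 is within a factor
$O(\ln^2(1/\delta))$ of this lower bound.
\end{corollary}

The corollary covers all $r$ when $\mu\ge\omega-1$. With ordinary elimination
this means $\mu\ge2$. The bound $9/4$ for the exponent of matrix multiplication
stated in the preprint \cite{OA}, which we do not use, would extend this to
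$\mu\ge5/4$.

For $r>2$ and smaller $\mu$ we have no matching lower bound. The next result
shows what an improvement of the exponent would imply.

\begin{theorem}\label{T4}
Let $r>2$, $\mu>0$ and $\beta\ge2$. Suppose that a deterministic method is order
optimal for $\mu$ and has work $O(m_\mu^\beta)$ for $x^\dag\in M_\mu(A)$. Then
every real $n\times n$ system $Gx=b$ with $\|G\|\le1$ and $\|G^{-1}\|\le\kappa$
can be solved up to an error $2^{-k}\kappa\|b\|$ with work
$O(k\,n^\beta\kappa^{\beta/r})$. If $\beta<\omega r/(r+\omega-2)$ and
$\kappa=n^{\omega-2}$, this work is $O(kn^{\omega'})$ with $\omega'<\omega$.
\end{theorem}

\begin{proof}
Let $A=n^{-r}G$ on $P_nX$ and $A=0$ on the complement, so that $A\in\Hr$. Put
$s=n^{-r}/\kappa$. Every $x\in P_nX$ with $\|x\|\le s^\mu$ lies in $M_\mu(A)$.
Take $\delta=(c_0s)^{\mu+1}$, with a constant $c_0$ so small that
$\delta\le1/4$ and the error of the method is at most $s^\mu/2$. Then
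$m_\mu=O(n\kappa^{1/r})$. Given a bound $R\ge\|G^{-1}b\|$, apply the method to
$f=n^{-r}s^\mu b/R$. Its first $n$ coefficients, multiplied by $R/s^\mu$,
approximate $G^{-1}b$ within $R/2$. Start with $R=\kappa\|b\|$, and repeat $k$
times with the current residual as right-hand side, halving $R$ each time. Each
residual costs $O(n^2)$. The last claim holds with
$\omega'=\beta(r+\omega-2)/r$.
\end{proof}

For $\kappa=n^{\omega-2}$, the Chebyshev iteration and fast elimination both
have exponent $\omega$. Thus a smaller exponent in $W$ would improve on both for
general dense matrices of this condition number, even if $\mu$ were known. This
is a reduction and not an unconditional lower bound.

\section{Examples}\label{s6}

The table lists the exponents $\theta$ in the bounds $\delta^{-\theta}$ for the
class $\Hr$, with logarithms omitted and $\omega=3$. The second and third rows
correspond to the order $r$ and the limiting smoothness of the two test problems
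in \cite{ES}. The entries are proved bounds and not measurements.

\begin{center}
\begin{tabular}{|cc|cc|cc|}\hline
$r$&$\mu$&entries in \cite{ES}&work from \cite{ES}&work, Theorem \ref{T2}&
lower bound\\\hline
$1$&$1/4$&$9/5$&$13/5$&$8/5$&$8/5$\\
$2$&$1/4$&$9/10$&$17/10$&$4/5$&$4/5$\\
$2$&$5/4$&$13/18$&$7/6$&$1/2$&$1/2$\\
$4$&$1/4$&$9/20$&$5/4$&$12/25$&$2/5$\\\hline
\end{tabular}
\end{center}

In the first three rows the exponent of the total work is the best possible. The
last row lies in the range where the exact order remains open.

\end{document}
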